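# Decentralized Multi-product Pricing under Log-Concave Demand: Local Diagonal Dominance, Diversion Ratios, and Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the revenue lost when each product is priced to maximize its own revenue. Existing guarantees under diagonal dominance need affine or jointly concave demand, which excludes logit and probit. We assume instead that each demand function is log-concave in the price vector, and that a price change moves the other products' demands by no more, in total, than it moves its own. Consider a pure-strategy equilibrium with positive prices and sales at which the demand Jacobian exists and is two-sided diagonally dominant with parameter $\mu<1$. Strict dominance is required only at that point. For substitutes, equilibrium revenue is at least a fraction $1-\mu$ of the centralized optimum, for any number of products. This bound is asymptotically tight as $\mu\to1$. As $\mu\to0$, the worst-case loss is $(\frac14+o(1))\mu^2\log^2(1/\mu)$, so the quadratic rate of the affine model fails. Both asymptotic statements remain true when complements are allowed, and neither requires symmetric cross-price effects. For random utility models with a log-concave valuation density, $\mu$ can be taken to be the largest aggregate diversion ratio. In that class the worst-case ratio is asymptotic to $e(1-\mu)$ as $\mu\to1$, and the squared logarithm persists as $\mu\to0$.

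**Keywords:** Price of Anarchy, Decentralized Pricing, Log-Concave Demand, Diversion Ratio

## 1. Introduction

Retailers and platforms often leave each price to the manager, seller, or algorithm responsible for that product. The resulting Nash equilibrium ignores the sales that one price shifts toward or away from other products. The *price of anarchy* (PoA), the ratio of equilibrium revenue to the revenue of a *centralized pricing scheme*, measures what this costs.

Chen, Jiang, and Jasin (2026), building on Farahat and Perakis (2009), prove that the ratio is at least $4(1-\mu)/(2-\mu)^2$ when cross-price effects total at most a fraction $\mu$ of own-price effects. Their theorem covers affine and jointly concave demand. Two considerations call for a guarantee outside these classes.

**1. Standard demand models are not concave.** A nonnegative concave function cannot decrease on a half-line, and logit demand is convex in its own price whenever its share is below one half. The property that logit, probit, and many of their mixtures do have is *log-concavity* (Caplin and Nalebuff 1991).

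**2. Price data are local.** Small experiments reveal substitution at current prices. The centralized optimum may lie far away, where some products are priced out of the market and substitution looks very different. A usable guarantee should depend on slopes measured at the equilibrium.

This leads to the following question:

> *Under log-concave demand, what do the cross-price effects observed at an equilibrium imply about the gain from coordinating all prices?*

The argument for concave demand replaces each demand function by its tangent and maximizes the resulting revenue. Under log-concavity the tangent is an exponential, and its revenue is unbounded as soon as one cross-price effect is positive. We therefore use a different price vector for each *level* of revenue. To count the sales made at prices above $t$, we truncate all price changes at a size proportional to $t$, and apply the tangent bound only at the truncated vector.

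### 1.1 Main Results and Contributions

Throughout, each demand function is log-concave, and a price change moves the other demands by no more in total than it moves its own. For substitutes, the second condition says that raising a price does not raise total sales. We consider pure-strategy equilibria with positive prices and sales at which demand is differentiable. The parameter $\mu$ is measured at the equilibrium.

**A worst-case bound from local information.** For substitutes, we prove
$$\mathrm{PoA}\ge 1-\mu .$$
In a random utility model with log-concave valuations, the fraction of revenue lost is therefore at most the largest aggregate diversion ratio. With complements, the same bound holds for $\mu\ge0.85$, and a weaker explicit bound holds for every $\mu<1$. No bound depends on the number of products.

**Tightness.** We construct substitute demand systems whose ratio is at most $(1-\mu)/\mu$, up to an arbitrarily small error. Thus $1-\mu$ is asymptotically exact as $\mu\to1$.

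**The exact rate under weak interactions.** As $\mu\to0$, the worst-case loss is $(\frac14+o(1))\mu^2\log^2(1/\mu)$, with or without complements. It exceeds the affine worst case by an unbounded factor.

**Random utility demand.** When demand comes from a log-concave valuation density, the worst-case ratio improves by exactly a factor $e$ in the limit $\mu\to1$. The squared logarithm remains, even with two products.

| Demand class | Worst ratio as $\mu\to1$ | Worst loss as $\mu\to0$ |
|---|---|---|
| Affine (Chen et al. 2026) | $\sim4(1-\mu)$ | $\sim\frac14\mu^2$ |
| Log-concave random utility | $\sim e(1-\mu)$ | $\Theta(\mu^2\log^2(1/\mu))$ |
| Log-concave, substitutes or signed | $\sim1-\mu$ | $\sim\frac14\mu^2\log^2(1/\mu)$ |

We do not determine the exact worst case at intermediate values of $\mu$.

### 1.2 Further Related Work

**Price of anarchy analysis.** The closest work is Chen, Jiang, and Jasin (2026). We take from it the pricing game, the two-sided dominance condition, and the idea of bounding demand by a tangent at the equilibrium. Their constant is better than ours on the classes they treat, but Theorem 5 shows that it fails for log-concave demand at every $\mu\in(0,1)$. Farahat and Perakis (2009) obtained that constant for affine symmetric substitutes. Tsitsiklis and Xu (2013) study the corresponding profit loss under quantity competition.

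**Diversion ratios and robust bounds.** Diversion ratios are a standard input to merger analysis (Katz and Shapiro 2003, Conlon and Mortimer 2021). Jaffe and Weyl (2013) and Koh (2026) combine them with demand curvature to describe local price responses. Our bounds cover price changes of any size and use no second derivatives. Shape restrictions on a one-dimensional demand curve yield surplus bounds in Anderson and Renault (2003), Kang and Vasserman (2025), and von Beringe and Whitmeyer (2025). The exponential tangent bound is familiar from that literature.

**Log-concavity and choice models.** Caplin and Nalebuff (1991) derived generalized concavity of demand from the distribution of tastes, using results that go back to Prékopa (1973). Writing revenue as an integral over price levels is standard, for instance in the analysis of revenue-ordered assortments (Berbeglia and Joret 2020). Section 5 combines the localization lemma of Lovász and Simonovits (1993) with the payment identity of Myerson (1981).

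## 2. Problem Formulation and the Two Pricing Schemes

### 2.1 The Model

There are $N$ products with a continuous demand function $F:\mathbb R_+^N\to\mathbb R_+^N$. Write
$$R_i(p)=p_iF_i(p),\qquad R(p)=\sum_iR_i(p),\qquad R^*=\sup_{p\ge0}R(p).$$
With constant marginal costs, $p_i$ may be read as a margin and $R$ as profit. The centralized benchmark is $R^*$. A vector $x$ is a *Nash equilibrium* if each $x_i$ maximizes $R_i(\cdot,x_{-i})$.

**Assumption 1 (No amplification).** For every $p$, every $j$, and every $s>0$,
$$\sum_{i\ne j}\bigl|F_i(p+se_j)-F_i(p)\bigr|\le F_j(p)-F_j(p+se_j).$$

**Assumption 2 (Log-concavity).** Each $F_i$ is log-concave on $\mathbb R^N_+$.

Products are *substitutes* if $F_i$ is nondecreasing in $p_j$ for all $j\neq i$. In that case, Assumption 1 holds exactly when total demand is nonincreasing in each price.

**Definition 1 (Log-concave random utility).** A buyer has a valuation vector $v$ with a log-concave density on $\mathbb R^N$, and
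$$F_i(p)=\Pr\bigl(v_i-p_i>0,\ \ v_i-p_i>v_j-p_j\text{ for all }j\ne i\bigr).$$

This class includes logit, probit with any nonsingular covariance, and mixed logit with log-concave random tastes for characteristics. In each case the price coefficient is nonrandom and common to all products. The next lemma collects known facts. All proofs are in the appendices.

**Lemma 1.** *Log-concave random utility demand is a system of substitutes satisfying Assumptions 1 and 2. Its Jacobian is symmetric wherever $F$ is differentiable.*

### 2.2 Additional Assumptions

Call $x$ *regular* if $F$ is differentiable at $x$ and, for every $i$, the numbers $x_i$, $F_i(x)$, and $-\partial_iF_i(x)$ are positive. At a regular point, put
$$b_{ij}=\partial_jF_i(x),\qquad d_i=-b_{ii},\qquad \mu_i=\frac1{d_i}\sum_{j\ne i}|b_{ij}|.$$
At a regular equilibrium, the first-order conditions give
$$F_i(x)=d_ix_i,\qquad R_i(x)=d_ix_i^2. \tag{1}$$
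Conversely, under Assumption 2, a regular point satisfying (1) is an equilibrium, because $R_i$ is log-concave in $p_i$.

**Assumption 3 (Local two-sided dominance).** The vector $x$ is a regular Nash equilibrium and, for some $\mu\in(0,1)$ and every $i$,
$$\max\Bigl\{\sum_{j\ne i}|b_{ij}|,\ \sum_{j\ne i}|b_{ji}|\Bigr\}\le\mu d_i .$$

Under Definition 1 the two sums coincide. Then $\mu_i$ is the *aggregate diversion ratio* of product $i$: the fraction of its marginal buyers who switch to another product when its price rises.

**Definition 2 (Worst-case price of anarchy).** Let $\Gamma_\pm(\mu)$ be the infimum of $R(x)/R^*$ over all $N$, $F$, and $x$ satisfying Assumptions 1–3. Let $\Gamma_+(\mu)$ and $\Gamma_{\rm RU}(\mu)$ be the same infimum restricted to substitutes and to Definition 1, respectively. Thus $\Gamma_\pm\le\Gamma_+\le\Gamma_{\rm RU}$.

**Remark 1 (Both global assumptions are needed).** The system $F_1=e^{-p_1+\mu p_2}$, $F_2=e^{-p_2+\mu p_1}$ with $x=(1,1)$ violates only Assumption 1, and has $R^*=\infty$. Next, take
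$$F_1=e^{-p_1/X}\bigl(1/X+(e^{-2}-e^{-p_2})^+\bigr),\qquad F_2=e^{-p_2}.$$
Assumption 1 holds, each demand is log-concave in its own price, and all cross effects vanish at the equilibrium $(X,1)$. Yet $R(x)=2/e$ and $R^*\ge Xe^{-3}$ for arbitrarily large $X$.

## 3. Price of Anarchy and Tightness Analysis

### 3.1 A Revenue Comparison along Price Paths

At a regular point $x$, Assumption 2 gives the tangent bound
$$F_i(q)\le F_i(x)\exp\Bigl(\frac{1}{F_i(x)}\sum_jb_{ij}(q_j-x_j)\Bigr)\qquad(q\ge0). \tag{2}$$
The following lemma lets us choose where to apply it.

**Lemma 2 (Path comparison).** *Suppose Assumption 1 holds. Let $(q^t)_{t\ge0}$ be a continuous path in $\mathbb R_+^N$ that equals $p$ for all large $t$. Suppose the products are partitioned into a set $U$ on which $q_i^t$ is nondecreasing and a set $L$ on which it is nonincreasing. Let $\tau_i$ be the first time at which $q_i^t=p_i$. Then*
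$$R(p)\le\sum_{i\in U}\int_0^{\max\{p_i,\tau_i\}}F_i(q^t)\,dt+\sum_{i\in L}\Bigl[\tau_iF_i(q^{\tau_i})+\int_0^{p_i}F_i\bigl(q^{\max\{t,\tau_i\}}\bigr)dt\Bigr]. \tag{3}$$

Product $i$ appears on the right only up to time $\max\{p_i,\tau_i\}$. Any sales it gains later are charged to the products whose prices are still moving. This keeps large changes in other prices out of its exponential tangent.

### 3.2 A Worst-case Bound

**Theorem 1 (Substitutes).** *Suppose the products are substitutes and Assumptions 1 and 2 hold. Let $x$ be a regular Nash equilibrium with every $\mu_i<1$. Then*
$$R^*\le\sum_i\frac{R_i(x)}{1-\mu_i}. \tag{4}$$
*In particular, $\Gamma_+(\mu)\ge1-\mu$. More generally, let $x$ be any regular point with every $\mu_i<1$, and let $\xi_i=d_ix_i/F_i(x)$ be its own-price elasticities. Then*
$$R^*\le\sum_i\frac{R_i(x)}{1-\mu_i}\cdot\frac{e^{(\xi_i-1)^+}}{\xi_i}. \tag{5}$$

The bound uses only row sums of the Jacobian. It also weights products by revenue, so a product with high diversion affects only its own term.

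**Remark 2 (Other uses of the bound).** The assumptions are inherited by any subset of products when the remaining prices are frozen. Hence (4) also bounds the revenue that a subset can earn by coordinating, with $\mu_i$ counting only effects within the subset. Inequality (5) needs no equilibrium. It therefore applies to regular prices chosen by multi-product firms, or by learning algorithms with non-Nash limits (Light and Wang 2026, Baek, Farias, and Wu 2026), provided every $\mu_i<1$.

With complements, price cuts also create sales for other products, and they too must be truncated.

**Theorem 2 (Signed effects).** *Under Assumptions 1–3, for every $\theta\in(\mu,1]$,*
$$\frac{R(x)}{R^*}\ge\min\Bigl\{1-\frac\mu\theta,\ e^{-\theta-\mu}\Bigr\}.$$
*In particular, $\Gamma_\pm(\mu)\ge1-\mu$ for $\mu\ge0.85$.*

### 3.3 Tightness Analysis

**Theorem 3 (Tightness under strong interactions).** *For every $\mu\in(0,1)$,*
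$$\frac1{1-\mu}-1\le\frac1{\Gamma_+(\mu)}\le\frac1{1-\mu}.$$
*Moreover, $\Gamma_+(\mu)\sim\Gamma_\pm(\mu)\sim1-\mu$ as $\mu\to1$.*

The construction has two close substitutes and many niche products that sell almost nothing at equilibrium. Each niche product collects the buyers who leave the main pair within one narrow range of prices. The centralized seller prices the main pair out of the market and charges each group of buyers separately.

## 4. The Exact Rate of Loss under Weak Interactions

For small $\mu$, the column sums in Assumption 3 give a much stronger guarantee than Theorems 1 and 2.

**Theorem 4 (Weak interactions).** *As $\mu\to0$, both $1-\Gamma_\pm(\mu)$ and $1-\Gamma_+(\mu)$ equal*
$$\Bigl(\frac14+o(1)\Bigr)\mu^2\log^2\frac1\mu .$$

The following example attains this rate.

**Example 1 (A cheap product and a premium product).** For small $\mu$, let $K=\log(1/\mu)-2$ and $X=2/(\mu K)$, and set
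$$F_1(p)=X\exp\Bigl(1-\frac{p_1}X+\frac{\mu\min\{p_2-1,K\}}X\Bigr),\qquad F_2(p)=e^{1-p_2}.$$
These are log-concave substitutes. Assumption 1 holds because $F_1$ depends on $p_2$ only when $p_2\le K+1$, and there
$$\partial_2F_1\le\mu e^{1+\mu K/X}\le\mu e^2=e^{-K}\le|\partial_2F_2|.$$
At $x=(X,1)$ we have $d_1=d_2=1$, $b_{12}=\mu$, and $b_{21}=0$, and (1) holds. Thus $R(x)=X^2+1$. Raising $p_2$ to $K+1$ gives $R^*\ge X^2e^{\mu K/X}\ge X^2+2$. The fraction lost is at least $1/(X^2+2)\sim\frac14\mu^2\log^2(1/\mu)$.

Here the cheap product diverts sales at a nearly constant rate while its own demand decays exponentially. It can sustain this over a price range of length about $\log(1/\mu)$. The proof of Theorem 4 shows that no network of products does asymptotically worse. It uses Lemma 2 with a second truncation, which halts a price increase once the tangent bound on that product's demand reaches a small floor.

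## 5. Random Utility Demand

The construction behind Theorem 3 sorts buyers perfectly by willingness to pay. Buyers who maximize utility and have log-concave valuations cannot be sorted so well.

**Lemma 3 (Revenue from price increases).** *Under Definition 1 and Assumption 3, every $p\ge0$ satisfies*
$$\sum_j(p_j-x_j)^+F_j(p)\le\frac1e\sum_i\frac{R_i(x)}{1-\mu_i}.$$

The proof groups buyers by their equilibrium purchase and localizes each group to a line segment of valuations. On a segment, a menu of products does no better than a single posted price.

**Theorem 5 (Log-concave random utility).** *For every $\mu\in(0,1)$ and every $K>0$,*
$$\max\Bigl\{1-\mu,\ \frac{1-\mu}{e^{-1}+K^{-1}+(1-\mu)e^{1+K}}\Bigr\}\le\Gamma_{\rm RU}(\mu)\le(1-\mu)e^{\mu}. \tag{6}$$
*Consequently, $\Gamma_{\rm RU}(\mu)\sim e(1-\mu)$ as $\mu\to1$. As $\mu\to0$,*
$$\frac1{900}-o(1)\le\frac{1-\Gamma_{\rm RU}(\mu)}{\mu^2\log^2(1/\mu)}\le\frac14+o(1). \tag{7}$$

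Since $e^{\mu/2}<2/(2-\mu)$, the right side of (6) is strictly below the affine guarantee $4(1-\mu)/(2-\mu)^2$.

## 6. Concluding Remarks

Under log-concavity and the no-amplification condition, the Jacobian at one regular equilibrium limits the gain from every joint price change. For example, suppose that in a probit market no product diverts more than a fifth of its marginal buyers to other products. Then decentralized pricing earns at least 80% of the optimum, whatever the covariance matrix and the number of products.

Several questions remain open. We do not know the exact worst case at intermediate $\mu$, the sharp constant in (7), or whether $\Gamma_\pm(\mu)\ge1-\mu$ for all $\mu$. Mixed equilibria are not covered. Models with random price coefficients are covered only when they satisfy Assumption 2.

## Appendix A. Missing Proofs in Sections 2 and 3

In all appendices, $p\ge0$ is an arbitrary price vector and $\Delta=p-x$.

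### A.1 Proof of Lemma 1

Let
$$A_i=\{y: y_i>0,\ y_i>y_j\text{ for all }j\ne i\}.$$
This set is convex and $F_i(p)=\Pr(v\in p+A_i)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $F_i$ is log-concave. Ties have probability zero, so $F$ is continuous.

Raising $p_j$ enlarges the purchase event of every other product and the no-purchase event. This gives substitution and Assumption 1. Finally, $-F$ is the gradient of $\mathbb E\max_j(v_j-p_j)^+$, so its derivative is symmetric wherever it exists. ∎

### A.2 Proof of Lemma 2

Let $q,q'\ge0$. Suppose $\omega\in[-1,1]^N$ has $\omega_j=1$ when $q_j'>q_j$, and $\omega_j=-1$ when $q_j'<q_j$. Changing one price at a time and applying Assumption 1 gives
$$\omega^\top F(q')\le\omega^\top F(q). \tag{8}$$

Fix $t\geq 0$ and let
$$S=\{i\in U:t<\max\{p_i,\tau_i\}\}\cup\{i\in L:t<p_i\}.$$
For $s\ge t$, set $\omega_i(s)=-1$ if $i\in L$ and $s<\tau_i$. Otherwise set $\omega_i(s)=\mathbf 1_S(i)$. Let $s_0=t$, and let $s_1<\dots<s_m$ be the distinct values $\tau_i>t$.

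A price that rises during $[s_k,s_{k+1}]$ belongs to a product in $S$ and has weight $\omega_i(s_k)=1$. A price that falls has weight $-1$. By (8),
$$\omega(s_k)^\top F(q^{s_{k+1}})\le\omega(s_k)^\top F(q^{s_k}).$$
The weights change only when some $i\in L$ reaches time $\tau_i$, where its weight rises by $1+\mathbf 1_S(i)$. At time $s_m$ the weights are $\mathbf 1_S$ and the prices are $p$. Summing over $k$ and dropping the nonpositive terms of $\omega(t)^\top F(q^t)$ yields
$$\sum_{i\in S}F_i(p)\le\sum_{i\in S\cap U}F_i(q^t)+\sum_{i\in S\cap L}F_i\bigl(q^{\max\{t,\tau_i\}}\bigr)+\sum_{i\in L:\,\tau_i>t}F_i(q^{\tau_i}).$$
The left side is at least $\sum_{i:p_i>t}F_i(p)$, whose integral over $t\ge0$ is $R(p)$. Integrating proves (3). ∎

### A.3 Proof of Theorem 1

**Claim 1.** *For $a\in[0,1)$, $\xi>0$, and $\delta\ge-\xi$,*
$$\int_0^{\xi+\delta}e^{as-\min\{\delta,s\}}ds\le\frac{e^{(\xi-1)^+}}{1-a}.$$

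*Proof.* The integral increases with $\xi$, so we may assume $\xi\ge1$. For $r\ge0$, the inequality $(1-a)r\le e^{(1-a)r-1}$ gives
$$\int_0^re^{as}ds\le re^{ar}\le\frac{e^{r-1}}{1-a}.$$
If $\delta\le0$, apply this with $r=\xi+\delta$ and multiply by $e^{-\delta}$. If $\delta>0$, the integral equals
$$\bigl(1-e^{-(1-a)\delta}\bigr)\frac1{1-a}+e^{-(1-a)\delta}\int_0^\xi e^{as}ds .$$
This is a convex combination of two numbers, each at most $e^{\xi-1}/(1-a)$. ∎

Take $q_i^t=\min\{p_i,x_i+t\}$. All coordinates are nondecreasing, and $\tau_i=\Delta_i^+\le p_i$. Since $b_{ij}\ge0$ for $j\neq i$, we have $\sum_{j\ne i}b_{ij}(q_j^t-x_j)\le\mu_id_it$. Put $h_i=F_i(x)/d_i=x_i/\xi_i$. Lemma 2 with $L=\emptyset$ and the bound (2) give
$$R(p)\le\sum_iF_i(x)\int_0^{p_i}\exp\Bigl(\frac{\mu_it-\min\{\Delta_i,t\}}{h_i}\Bigr)dt .$$
Substitute $t=h_is$ and apply Claim 1 with $(a,\xi,\delta)=(\mu_i,\xi_i,\Delta_i/h_i)$. Since $F_i(x)h_i=R_i(x)/\xi_i$, this proves (5). At an equilibrium, (1) gives $\xi_i=1$, and (4) follows. ∎

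### A.4 Proof of Theorem 2

Let $a=\mu/\theta$ and $\delta_i=\Delta_i/x_i$. Use the path
$$q_i^t=x_i+\operatorname{sgn}(\Delta_i)\min\{|\Delta_i|,t/\theta\},$$
with $U=\{i:\Delta_i\ge0\}$. Then $\tau_i=\theta|\Delta_i|$. By (1) and (2),
$$F_i(q^t)\le F_i(x)\exp\bigl((at-(q_i^t-x_i))/x_i\bigr).$$

For $i\in U$ we have $\tau_i\le p_i$ and $\min\{\Delta_i,t/\theta\}\ge\min\{\Delta_i,t\}$. By Claim 1, its term in (3) is at most $R_i(x)/(1-a)$.

For $i\in L$, put $\gamma=-\delta_i\in(0,1]$ and $r=\theta\gamma+1-\gamma$. Its term in (3) evaluates demand at times no later than $rx_i$, with total weight $\tau_i+p_i=rx_i$. Using $r\le e^{r-1}$, the term is at most
$$R_i(x)\,re^{\gamma+ar}\le R_i(x)\,e^{\theta\gamma+ar}.$$
The last exponent is affine in $\gamma$. It equals $a$ at $\gamma=0$ and $\theta+\mu$ at $\gamma=1$. Since $e^a\le1/(1-a)$, we obtain
$$R(p)\le\max\{1/(1-a),\,e^{\theta+\mu}\}\,R(x).$$
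For the final assertion, take $\theta=1$. The function $(1-\mu)e^{1+\mu}$ is decreasing, and it is less than one at $\mu=0.85$. ∎

### A.5 Proof of Theorem 3

By Theorems 1 and 2, it suffices to show that $1/\Gamma_+(\mu)\ge\mu/(1-\mu)$. Fix $\mu_0\in(0,\mu)$ and let $\lambda=1-\mu_0$.

**The main products.** For $i=1,2$, define
$$u(p)=-\frac1{1+\mu_0}\log\frac{e^{-(1+\mu_0)(p_1-1)}+e^{-(1+\mu_0)(p_2-1)}}2,\qquad F_i=\tfrac12e^{-(1+\mu_0)(p_i-1)+2\mu_0u}.$$
The index $u$ is concave, nondecreasing, and at least $-1$. So $F_1,F_2$ are log-concave substitutes, and $F_1+F_2=e^{-\lambda u}$. At $(1,1)$ we have $u=0$, $\partial_1u=\partial_2u=\frac12$, $F_i=d_i=\frac12$, and $b_{12}=b_{21}=\mu_0/2$.

**The niche products.** Fix $\eta\in(0,1)$ and an integer $n\geq1$, and let $\sigma\in(0,\mu_0)$ be small. Define
$$\psi(z)=\begin{cases}\sigma e^{z/\sigma},&z\le0,\\ \sigma+\min\{z,\eta-\eta^2\},&z>0.\end{cases}$$
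This function is nondecreasing and log-concave, with slope at most one. For $k=1,\dots,n$, let $c_k=\lambda e^{-\lambda(k+2)\eta}$. Niche product $k$ has price $r_k$ and demand
$$H_k=c_k\,\psi(u-k\eta-\eta^2)\,\min\Bigl\{1,\ \exp\frac{(\mu_0-\sigma)\min\{u,k\eta\}-r_k}{\sigma^2}\Bigr\}.$$
It is log-concave in $(u,r_k)$, nondecreasing in $u$, and nonincreasing in $r_k$. Since $u$ is concave and nondecreasing, the full system consists of log-concave substitutes.

**Assumption 1.** We must show that total demand is nonincreasing in $u$. For every $r_k$, the function $H_k$ is piecewise smooth in $u$ and satisfies the following.

- If $u<k\eta$, then $\partial_uH_k\le(\mu_0/\sigma^2)H_k\le\sigma^{-1}e^{-\eta^2/\sigma}$.
- If $k\eta<u<(k+1)\eta$, then $\partial_uH_k\le c_k\le e^{-\lambda\eta}\lambda e^{-\lambda u}$.
- If $u>(k+1)\eta$, then $\partial_uH_k=0$.

At most one $k$ falls in the middle case. Hence, for small $\sigma$ and almost every $u\in[-1,(n+1)\eta]$,
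$$\sum_k\partial_uH_k\le e^{-\lambda\eta}\lambda e^{-\lambda u}+n\sigma^{-1}e^{-\eta^2/\sigma}\le\lambda e^{-\lambda u}.$$
For larger $u$ the sum vanishes. This verifies Assumption 1.

**The equilibrium.** Let $x$ have $p_1=p_2=1$ and every $r_k=\sigma^2$. Near $x$,
$$\log H_k=\text{constant}+(\mu_0u-r_k)/\sigma^2 .$$
So $x$ is regular and satisfies (1), and every row ratio equals $\mu_0$. The niche prices have no cross effects. As $\sigma\to0$, the column ratios of the main products tend to $\mu_0<\mu$, and $R(x)\to1$. Assumption 3 therefore holds for small $\sigma$.

**Centralized revenue.** Choose $p_1=p_2$ so large that $u>(n+1)\eta$, and set $r_k=(\mu_0-\sigma)k\eta$. Then
$$R^*\ge(\mu_0-\sigma)\sum_{k=1}^nk\eta\,c_k(\eta-\eta^2).$$
Let $\sigma\to0$, then $n\to\infty$, and then $\eta\to0$. The right side tends to
$$\mu_0\int_0^\infty t\lambda e^{-\lambda t}dt=\frac{\mu_0}{1-\mu_0}.$$
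Finally, let $\mu_0\uparrow\mu$. ∎

## Appendix B. Missing Proofs in Section 4

### B.1 Proof of Theorem 4

Example 1 gives the lower bound on the loss in both classes. We prove the upper bound under Assumptions 1–3, with signed effects.

Fix $\varepsilon\in(0,1/4)$. Let
$$\Lambda=\log(1/\mu),\qquad\theta=\mu\sqrt\Lambda,\qquad a=\mu/\theta=\Lambda^{-1/2},$$
and take $\mu$ small enough that $\theta\le\varepsilon$ and $a\le1/2$. Define
$$\ell(s)=c+(1+\varepsilon)\log(1+s),$$
where $c\ge2$ depends only on $\varepsilon$ and is chosen so that $\int_0^\infty e^{-\ell(s)}ds\le\varepsilon/2$. Put $\delta_i=\Delta_i/x_i\ge-1$ and
$$\pi(\delta)=1-(1+\delta)e^{-\delta}=\delta^2\int_0^1se^{-\delta s}ds .$$
On $(0,\infty)$, the function $\pi$ increases and $\pi(\delta)/\delta^2$ decreases. Also $\pi(2)>1/2$, and $\pi(-\gamma)\ge\gamma^2/2\ge\pi(\gamma)$ for $\gamma\ge0$.

**Step 1: The path.** Let $W_{ij}=|b_{ij}|/d_i$ for $j\ne i$, and $W_{ii}=0$. Define $y^t\in\mathbb R^N_+$ by
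$$y_i^t=\min\bigl\{|\Delta_i|,\ t/\theta,\ x_i\ell(t/x_i)+(Wy^t)_i\bigr\}. \tag{9}$$
As a function of $y^t$, the right side is an order-preserving contraction in the maximum norm. It is continuous and nondecreasing in $t$. Hence $y^t$ is unique, continuous, and nondecreasing, and $y_i^t=|\Delta_i|$ for large $t$.

Apply Lemma 2 with $q_i^t=x_i+\operatorname{sgn}(\Delta_i)y_i^t$ and $U=\{i:\Delta_i\ge0\}$. Write the term of product $i$ in (3) as $R_i(x)T_i$. Let $\zeta_i(s)=(Wy^{sx_i})_i/x_i$, so that $0\le\zeta_i(s)\le as$. By (1) and (2), at time $t=sx_i$,
$$F_i(q^t)\le F_i(x)\,e^{\zeta_i(s)-(q_i^t-x_i)/x_i},\qquad e^{\zeta_i(s)}\le1+\zeta_i(s)e^{as}. \tag{10}$$
Define the kernel
$$k_i(s)=\mathbf 1\{0\le s\le1+\delta_i\}\,e^{as-\min\{\delta_i,s\}}.$$
Claim 1 and the bound $k_i(s)\le e^{1-s/2}$ give
$$\int k_i(s)\,ds\le\frac1{1-a},\qquad\int sk_i(s)\,ds\le4e<11. \tag{11}$$

**Step 2: The term of each product.** Let $i\in U$ and $t<\max\{p_i,\tau_i\}$. There are two cases.

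- Suppose $y_i^t=\min\{\Delta_i,t/\theta\}$. Then $t<p_i$, because $t<\tau_i$ would force $t<\theta\Delta_i\le p_i$.
- Otherwise the third entry in (9) is the minimum. Then $\delta_i\ge2$ and $F_i(q^t)\le F_i(x)e^{-\ell(t/x_i)}$. Such times, if there are any, contribute at most $\varepsilon/2\le\varepsilon\pi(\delta_i)$ to $T_i$.

For $\delta\ge0$, direct integration gives $\int_0^{1+\delta}e^{-\min\{\delta,s/\theta\}}ds=1-(1-\theta)\pi(\delta)$. So (10) implies
$$T_i\le1-(1-\theta-\varepsilon)\pi(\delta_i)+\int k_i\zeta_i .$$

Now let $i\in L$ and $\gamma=-\delta_i\le1$. The third entry in (9) never binds, so $\tau_i=\theta\gamma x_i$ and $F_i(q^{\tau_i})\le e^2F_i(x)$. In (3), this value has total weight at most $2\tau_i$. Applying (10) at the remaining times gives
$$T_i\le15\,\theta\gamma+1-\pi(\delta_i)+\int k_i\zeta_i .$$
Moreover, $15\,\theta\gamma\le\varepsilon\gamma^2/2+113\,\theta^2/\varepsilon\le\varepsilon\pi(\delta_i)+113\,\theta^2/\varepsilon$.

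Summing over all products, we obtain
$$R(p)\le\Bigl(1+\frac{113\,\theta^2}\varepsilon\Bigr)R(x)-(1-2\varepsilon)\sum_iR_i(x)\pi(|\delta_i|)+\sum_iR_i(x)\int k_i\zeta_i . \tag{12}$$

**Step 3: The cross effects.** Let $z_j^t=x_j\min\{|\delta_j|,\ell(t/x_j)\}$. By (9), $y^t\le z^t+Wy^t$. Iterating gives $Wy^t\le Vz^t$, where $V=\sum_{n\ge1}W^n$. With $\nu=\mu/(1-\mu)$, the row and column bounds of Assumption 3 give
$$\sum_jV_{ij}\le\nu,\qquad\sum_id_iV_{ij}\le\nu d_j. \tag{13}$$
For $s,\rho\ge0$ we have $\ell(s\rho)\le\ell(\rho)+2s$, since $1+s\rho\le(1+s)(1+\rho)$. Together with (1) and (11), this yields
$$R_i(x)\int k_i\zeta_i\le\frac1{1-a}\sum_jd_iV_{ij}\,x_ix_j\,m_{ij},\qquad m_{ij}=\min\{|\delta_j|,\ \ell(x_i/x_j)+22\}. \tag{14}$$

Set
$$\beta=\frac\nu{1-a},\qquad M=\ell(1/\mu)+22,\qquad\kappa=\frac{\beta^2M^2}{4(1-2\varepsilon)\pi(M)} .$$
We claim that, for all $i,j$,
$$\beta x_ix_jm_{ij}\le(1-2\varepsilon)\pi(m_{ij})x_j^2+\kappa x_i^2. \tag{15}$$
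If $x_i/x_j\le1/\mu$, then $m_{ij}\le M$, so $\pi(m_{ij})\ge m_{ij}^2\pi(M)/M^2$. Then (15) follows from the inequality of arithmetic and geometric means. If $x_i/x_j>1/\mu$, use the fact that $(\ell(\rho)+22)/\rho$ is decreasing. The left side of (15) is then at most $\beta\mu Mx_i^2\le\kappa x_i^2$.

Multiply (15) by $d_iV_{ij}/\nu$ and sum over $i$ and $j$. By (13), (14), and $\pi(m_{ij})\le\pi(|\delta_j|)$,
$$\sum_iR_i(x)\int k_i\zeta_i\le(1-2\varepsilon)\sum_jR_j(x)\pi(|\delta_j|)+\kappa R(x).$$

**Step 4: Conclusion.** Substituting into (12) and taking the supremum over $p$ gives
$$\frac{R^*}{R(x)}-1\le\kappa+\frac{113\,\mu^2\Lambda}\varepsilon=\Bigl(\frac{(1+\varepsilon)^2}{4(1-2\varepsilon)}+o(1)\Bigr)\mu^2\Lambda^2 .$$
The right side depends only on $\mu$ and $\varepsilon$. Since $1-R(x)/R^*\le R^*/R(x)-1$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix C. Missing Proofs in Section 5

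In this appendix, $f$ denotes the density of $y=v-x$.

### C.1 Proof of Lemma 3

We use the following result.

**Localization lemma (Lovász and Simonovits 1993).** *Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^N$ with positive integrals. Then there are $y^0,y^1\in\mathbb R^N$ and an affine function $\alpha:[0,1]\to\mathbb R_+$ such that*
$$\int_0^1\alpha(s)^{N-1}g_k\bigl((1-s)y^0+sy^1\bigr)\,ds>0\qquad(k=1,2).$$

With the open cones $A_j$ from Appendix A.1, define
$$\varphi(y)=\sum_j\Delta_j^+\,\mathbf 1\{y\in\Delta+A_j\}.$$
This function is bounded and lower semicontinuous, and $\int\varphi f=\sum_j\Delta_j^+F_j(p)$. Since $\varphi(y)\le\max_jy_j^+$, it vanishes almost everywhere outside $\bigcup_iA_i$. It therefore suffices to prove, for each $i$, that
$$\int_{A_i}\varphi f\le\frac me\,F_i(x),\qquad m=\frac{x_i}{1-\mu_i}. \tag{16}$$

**Step 1: Reduction to a segment.** Suppose (16) fails. Since $\int_{A_i}f=F_i(x)$, we can choose $m'>m$, $\eta>0$, and $c>m'/e+2\eta$ such that
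$$\int_{A_i}(\varphi-c)f>0 .$$
By (2), $\int_{A_i\cap\{y_i\ge\eta\}}f=F_i(x+\eta\mathbf 1)\le F_i(x)e^{-\eta/m}$. Hence
$$\int_{A_i}\bigl(e^{-\eta/m'}-\mathbf 1\{y_i\ge\eta\}\bigr)f>0 .$$

Let $O$ be the open convex set $A_i\cap\operatorname{int}\{f>0\}$. In both integrals, replace $f\mathbf 1_{A_i}$ by $f\min\{1,n\operatorname{dist}(\cdot,O^c)\}$. This function is log-concave. It is also continuous, because $f$ is bounded and is continuous on $O$. For large $n$, both integrals remain positive, and their integrands are lower semicontinuous.

The localization lemma now gives a log-concave probability law on a segment in $\overline{A_i}$, possibly a single point. Writing $w=y_i\ge0$, under this law
$$\mathbb E\varphi>c,\qquad\Pr(w\ge\eta)<e^{-\eta/m'}. \tag{17}$$

**Step 2: The bound on the segment.** On $\overline{A_i}$ we have $y_j\le w$ for all $j$, and $\varphi\le w$. If $w$ is constant on the segment, then (17) gives $w<\eta$ and hence $\mathbb E\varphi<\eta<c$, a contradiction.

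Otherwise, parametrize the segment by $w\in[w_0,w_1]$, where $0\le w_0<\eta$. The function $t\mapsto\Pr(w\ge t)$ is log-concave and equals one at $t=0$. By (17), it is at most $e^{-t/m'}$ for all $t\ge\eta$. Thus
$$\sup_{t\geq0}\,t\Pr(w\ge t)\le\max\{\eta,m'/e\}. \tag{18}$$

The buyer's surplus $S(w)=\max_j(y_j(w)-\Delta_j)^+$ is convex and nonnegative. Let $g=\min\{1,(S')^+\}$, where $S'$ is the right derivative. Then $g$ is nondecreasing with values in $[0,1]$, and it vanishes to the left of a minimizer of $S$. Integrating from that minimizer shows that $S(w)\ge\int_{w_0}^wg$.

Suppose product $j$ is the buyer's strict choice at an interior point $w$. Then the affine function $y_j$ has slope $S'(w)$. Since $y_j(w_0)\le w_0$ and $y_j(w)\le w$, we get $y_j(w)\le w_0+g(w)(w-w_0)$. Therefore
$$\Delta_j=y_j(w)-S(w)\le w_0+g(w)(w-w_0)-\int_{w_0}^wg=w_0+\int_{(w_0,w]}(t-w_0)\,dg(t).$$
The right side is nonnegative, so it bounds $\varphi$ at every interior point. The measure $dg$ has total mass at most one. Taking expectations and using (18),
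$$\mathbb E\varphi\le\eta+\int t\Pr(w\ge t)\,dg(t)\le2\eta+m'/e<c .$$
This contradicts (17), and (16) follows. ∎

### C.2 Proof of Theorem 5

**Part (i): The lower bound in (6).** The term $1-\mu$ comes from Theorem 1. For the other term, fix $t>0$ and let
$$q_j=\min\{p_j,x_j+Kt\},\qquad S=\{j:x_j>t\}\cup\{j:\Delta_j>Kt\}.$$
By (8) with $\omega=\mathbf 1_S$,
$$\sum_{j:x_j>t}F_j(p)\le\sum_{j\in S}F_j(q).$$
If $x_j>t$, then (2) gives $F_j(q)\le F_j(x)e^{1+K}$. If $\Delta_j>Kt$, it gives $F_j(q)\le F_j(x)e^{-(1-\mu)Kt/x_j}$. Integrating over $t$,
$$\sum_jx_jF_j(p)\le\Bigl(e^{1+K}+\frac1{K(1-\mu)}\Bigr)R(x).$$
Since $p_j\le x_j+\Delta_j^+$, adding Lemma 3 proves the bound.

**Part (ii): The upper bound in (6).** This part and the next use two products. Differentiating the purchase probabilities gives
$$b_{12}=b_{21}=\int_0^\infty f(s,s)\,ds,\quad d_1=b_{12}+\int_{-\infty}^0f(0,s)\,ds,\quad d_2=b_{12}+\int_{-\infty}^0f(s,0)\,ds. \tag{19}$$
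In both examples, the density decays exponentially, and its lines of discontinuity either miss these three rays or meet them transversally. So demand is continuously differentiable near $x$.

Let $\lambda=1-\mu$. Let $v$ have density $Ce^{-\lambda\max\{v_1,v_2\}}$ on the convex set
$$\{|v_1-v_2|\le1/\mu,\ \ v_1+v_2\ge-1/\mu\}.$$
This density is log-concave, and $F_i(t,t)=Ce^{-\lambda t}/(\mu\lambda)$ for $t\ge0$. At $x=(1,1)$, (19) gives $b_{12}=\mu F_i(x)$ and $d_i=F_i(x)$. So Assumption 3 holds. Finally,
$$\frac{R(1,1)}{R(1/\lambda,1/\lambda)}=\lambda e^{1-\lambda}=(1-\mu)e^\mu .$$
Taking $K=\frac12\log\frac1{1-\mu}$ in (6) now gives $\Gamma_{\rm RU}(\mu)\sim e(1-\mu)$ as $\mu\to1$.

**Part (iii): Proof of (7).** The upper bound follows from Theorem 4. For the lower bound, let $\Lambda=\log(1/\mu)$ and $X=30/(\mu\Lambda)$. Let $E$ and $Z$ be independent exponential variables with means $1$ and $X$, and set
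$$y_1=Z+(\Lambda-1)E-\Lambda^2,\qquad y_2=E-Z .$$
Inverting gives $E=\Lambda+(y_1+y_2)/\Lambda$ and $Z=E-y_2$. So $y$ has the log-concave density
$$f(y)=\frac{e^{-E-Z/X}}{\Lambda X}\,\mathbf 1\{E\ge0,\ Z\ge0\}.$$
Define $d_i$ by (19), put $x_i=\Pr(y\in A_i)/d_i>0$, and let $v=y+x$. Then (1) holds, so $x$ is a regular equilibrium.

On the diagonal, $f(s,s)\le\mu e^{-2s/\Lambda}/(\Lambda X)$, so $b_{12}\le\mu/(2X)$. On the supported part of each negative half-axis, $E$ runs through $[0,\Lambda]$ and $0\le Z\le\Lambda+\Lambda^2=o(X)$. Hence $d_1$ and $d_2$ both equal $(1+o(1))/X$, and Assumption 3 holds for small $\mu$.

Next, $F_1(x)\ge\Pr(Z>\max\{\Lambda^2,E\})\to1$ and $F_2(x)\le\Pr(E>Z)\le1/X$. Therefore
$$x_1=(1+o(1))X,\qquad R_2(x)\le\frac{1+o(1)}X,\qquad R(x)=(1+o(1))X .$$

Keep $p_1=x_1$ and let $p_2\to\infty$. Product 1 gains every buyer in the triangle $0<y_1<y_2<\Lambda$. There $\Lambda\le E\le\Lambda+2$ and $0\le Z\le\Lambda+2$. Its revenue thus rises by at least
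$$x_1\cdot\frac{\Lambda^2}2\cdot\frac{(1-o(1))\mu e^{-2}}{\Lambda X}=(1-o(1))\frac{15}{e^2X}\ge\frac2X$$
for small $\mu$. Subtracting $R_2(x)$ gives $R^*-R(x)\ge(1-o(1))/X$. Consequently,
$$1-\frac{R(x)}{R^*}\ge\frac{1-o(1)}{X^2}=\Bigl(\frac1{900}-o(1)\Bigr)\mu^2\Lambda^2 .\qquad∎$$
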